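\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\se}{\mathrm{se}}
\newcommand{\eps}{\varepsilon}

\title{\bf Multiple Testing for Individual Mediation Effects\\
beyond the Square-Root Sparsity Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting active mediators among $p\gg n$ correlated candidates requires
inference in a high-dimensional outcome regression. Shi, Chen and Wang (2026)
give a false discovery rate (FDR) guarantee for this problem that assumes a
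pervasive factor model, a sparse precision matrix, Gaussian outcome noise,
convergent empirical $p$-value distributions, and sparsity
$o\{\sqrt n/(\log p\log n)\}$. We construct a procedure that needs none of the
first four conditions and has FDR at most $q+C/(n\vee p)$ for sparsity $k$ up
to a constant multiple of $n/\log p$. It is based on a decorrelating program
that bounds the bias of every group of $d$ coordinates jointly. With $k_*$
active mediators, the procedure attains the exact asymptotic minimax sum of the
false discovery and false negative rates whenever $k\log p=o(\sqrt{nk_*})$.
This risk is the Gaussian measure of an explicit planar region. The sparsity
condition is also necessary when $k\le p^\zeta$ with $\zeta<1/2$. Thus the
barrier $\sqrt n/\log p$ for a single coefficient becomes $\sqrt{nk_*}/\log p$
for mediator selection. The procedure runs in polynomial time below the
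classical barrier; above it, its cost grows as $p^{O(d)}$.
\end{abstract}

\noindent{\it Keywords:} High-dimensional mediation analysis; Debiased Lasso;
False discovery rate; Minimax risk

\section{Introduction}

In a linear mediation model, a candidate variable transmits the effect of an
exposure if it responds to the exposure and also enters the outcome regression
\cite{BK}. Omics studies measure more candidates than subjects, and the
candidates are strongly correlated. One wants to list the active mediators
while controlling the false discovery rate (FDR).

One line of work starts from two valid $p$-values per candidate and treats the
composite null \cite{BH,Dai,Liu,LL}. A second line fits the joint outcome model,
in which valid $p$-values are themselves hard to obtain \cite{HIMA,MF}. The
closest result to ours is that of Shi, Chen and Wang \cite{SCW}. They remove
estimated factors from the mediator errors, debias the Lasso, and threshold the
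larger of the two $p$-values. Their Theorem~1 is a Gaussian expansion of the
debiased estimator. It assumes pervasive factors, a sparse idiosyncratic
precision matrix, Gaussian outcome noise, and $o\{\sqrt n/(\log p\log n)\}$
nonzero outcome coefficients. Their Theorem~2 states asymptotic FDR control
when, in addition, the empirical distributions of the exposure--mediator
$p$-values have deterministic limits. Power is studied there by simulation.

The sparsity condition is the hardest to relax. If the design covariance is
unknown and unstructured, root-$n$ inference on one coefficient of a
$k$-sparse regression requires $k\lesssim\sqrt n/\log p$ \cite{CG}. Results for
the debiased Lasso that pass this barrier use a known covariance or a
well-estimated precision matrix \cite{JM13,JM18,BZ}. The FDR theory in
\cite{JJ} is subject to the same alternative, and also restricts the
correlations between test statistics.

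FDR control, however, does not require every coordinate to be nearly unbiased.
It suffices that the biased coordinates be few compared with the discoveries.
We show that the number of biased coordinates can be bounded without estimating
the precision matrix. We impose on the decorrelating matrix a constraint for
each group of $d$ coordinates. The usual bias bound $k\log p/\sqrt n$ then
holds for the Euclidean norm of the $d$ largest biases, and not only for the
largest one.

This leads to three results. First, we obtain a Gaussian expansion in which all
but $d-1$ coordinates have bias $O(k\log p/\sqrt{nd})$ (Theorem~\ref{t1}). The
only condition on the dependence is a lower bound on the smallest eigenvalue of
the mediator correlation matrix.

Second, we obtain a nonasymptotic FDR bound for $k$ up to order $n/\log p$
(Theorem~\ref{t2}). It is uniform in the exposure--mediator effects and in the
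number and strength of the signals. It comes with an explicit power bound
(Theorem~\ref{t3}).

Third, we determine the exact minimax risk of mediator selection when
$k\log p=o(\sqrt{nk_*})$, where $k_*$ is the number of active mediators. We
prove that no procedure attains this risk under a weaker sparsity condition
(Theorem~\ref{t4} and Corollary~\ref{c1}).

Several ingredients come from earlier work. For $d=1$ our program is a variant
of that of Javanmard and Montanari \cite{JM14}. The same authors observed in
\cite{JM13} that most coordinates have small bias when $k\log^2p=o(n)$,
\emph{provided} a good estimator of the precision matrix is available. Using one
family of tests to reduce the multiplicity of the other is due to Bogomolov and
Heller \cite{BH}. Our last step is the e-BH rule of Wang and Ramdas \cite{WR},
with a minimum number of rejections added. The exact minimax formulation
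follows Abraham, Castillo and Roquain \cite{ACR}, who solved the sparse
sequence model with a simple null. The second half of our lower bound adapts
the hidden sparse perturbations of \cite{RSZZ,CG} from one coefficient to a
group.

We write $\ell=\log(n\vee p)$ and $\eta=\sqrt{\ell/n}$, and take $n\ge3$. A
vector is $d$-sparse if it has at most $d$ nonzero entries. The Euclidean norm
is $\|\cdot\|$, and $\|x\|_{(d)}$ is the Euclidean norm of the $d$ entries of
$x$ that are largest in absolute value. We put
$\|x\|_\Sigma^2=x^\top\Sigma x$. The variables $G_1,G_2$ are independent
standard normals, with distribution function $\Phi$.

Section~2 describes the procedure, Section~3 states the theorems, and
Section~4 discusses their limits. All proofs are in the Supplementary Material.

\section{Methodology}

\subsection{Problem Setup}

As in \cite{SCW}, we observe $n$ independent copies $(y_i,s_i,\bm m_i)$ from
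\begin{equation}\label{model}
y_i=s_i\alpha_s+\bm m_i^\top\alpha+\xi_i,\qquad
\bm m_i=s_i\gamma+\bm r_i,\qquad \alpha,\gamma\in\RR^p .
\end{equation}
Here $s_i,\bm r_i,\xi_i$ are independent, $\E s_i^2>0$, and the errors are
centered, with $\mathrm{Var}(\xi_i)=\sigma^2>0$ and
$\mathrm{Cov}(\bm r_i)=\Sigma=\Theta^{-1}$. Stacking the observations gives
$y,s,\xi\in\RR^n$ and $M,R\in\RR^{n\times p}$. Let $\mathcal F=\sigma(s,M)$.

The set of active mediators is $\mathcal S_1=\{j:\alpha_j\gamma_j\ne0\}$, and
$k_*=|\mathcal S_1|$. For a selected set $\wh{\mathcal S}$ define
\[
\mathrm{FDP}=\frac{|\wh{\mathcal S}\setminus\mathcal S_1|}{|\wh{\mathcal S}|\vee1},
\qquad \mathrm{FDR}=\E\,\mathrm{FDP},\qquad
\mathrm{FNR}=\E\frac{|\mathcal S_1\setminus\wh{\mathcal S}|}{k_*\vee1}.
\]
The inputs of the procedure are a level $q\in(0,1)$, an upper bound $k\le p$ on
the number of nonzero entries of $\alpha$, an order $d\in\{1,\dots,k\}$, and
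two constants $A_1,A_2\ge1$.

\subsection{Decorrelation of Order $d$}

Let $P=I-ss^\top/\|s\|^2$ and $\wh R=PM=PR$. Let $X$ have columns
$\wh R_j/\|\wh R_j\|$. Then
\[
Py=X\beta+P\xi,\qquad \beta_j=\alpha_j\|\wh R_j\|.
\]
We choose an $\mathcal F$-measurable matrix $V=(v_1,\dots,v_p)\in\RR^{n\times p}$
that minimizes $\max_j\|v_j\|$ subject to
\begin{gather}
V^\top s=0,\qquad \max_j\|v_j\|_3\le A_1n^{-1/6},\label{con1}\\
|u^\top(V^\top X-I)h|\le A_1\sqrt d\,\eta\,\|u\|\,\|Xh\|
\quad\text{for all $d$-sparse }u,h\in\RR^p.\label{con2}
\end{gather}
This is a convex program, in which \eqref{con2} consists of at most $p^{2d}$
matrix-norm constraints. The $\ell_3$ constraint handles non-Gaussian noise.
Measuring $h$ by $\|Xh\|$ makes the program insensitive to large eigenvalues of
$\Sigma$, so no factors need to be removed. For $d=1$ the constraints separate
over columns, and we minimize each $\|v_j\|$ on its own.

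\subsection{Test Statistics}

Let $\wh\beta$ minimize $\|Py-Xb\|+A_1\eta\|b\|_1$ over $b\in\RR^p$; this is the
square-root Lasso \cite{BCW}. Put $\wh\sigma=\|Py-X\wh\beta\|/\sqrt n$ and
\[
\wh\beta^{\rm db}=\wh\beta+V^\top(Py-X\wh\beta),\qquad
\wh\alpha^{\rm db}_j=\wh\beta^{\rm db}_j/\|\wh R_j\|.
\]
The statistics for the two paths are
\[
T^\alpha_j=\frac{\wh\beta^{\rm db}_j}{\wh\sigma\|v_j\|},\qquad
T^\gamma_j=\frac{\sqrt n\,s^\top M_j}{\|s\|\,\|\wh R_j\|}.
\]

\subsection{Multiple Testing and FDR Control}

Let $\tau=\lceil\sqrt{2\ell}\,\rceil+1$. We measure evidence by a mixture of
Gaussian likelihood ratios, discounted by a margin $\eps$:
\[
g_\eps(z)=\sum_{i=1}^{\tau}\frac{\cosh(iz)}{i(i+1)}\,e^{-i^2/2-i\eps},\qquad
\eps_\alpha=\frac{A_2k\ell}{\sqrt{nd}},\qquad
\eps_\gamma=\frac{A_2\ell}{\sqrt n}.
\]
Let $N_j=\#\{l:|T_l^\gamma|\ge|T_j^\gamma|\}$ and
$w(N)=1/\{(N+3)\log^2(N+3)\}$. Since $w$ is decreasing,
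$\sum_jw(N_j)\le\sum_{N\ge1}w(N)\le1/\log3<1$. The score of mediator $j$ is
\begin{equation}\label{score}
E_j=\min\bigl\{w(N_j)\,g_{\eps_\alpha}(T_j^\alpha),\;
g_{\eps_\gamma}(T_j^\gamma)/k\bigr\}.
\end{equation}
The first entry guards against $\alpha_j=0$. The second guards against the at
most $k$ nulls with $\alpha_j\ne0$.

\begin{algo}\label{alg}
\leavevmode
\begin{enumerate}
\item Compute $V$, the statistics $T_j^\alpha,T_j^\gamma$, and the scores
\eqref{score}.
\item Find the largest integer $\wh N\ge\max\{1,3(d-1)/q\}$ such that at least
$\wh N$ scores are at least $3/(q\wh N)$.
\item Output $\wh{\mathcal S}=\{j:E_j\ge3/(q\wh N)\}$.
\end{enumerate}
Output $\emptyset$ if the program is infeasible, a denominator vanishes, or no
such $\wh N$ exists.
\end{algo}

\section{Theoretical Results}

\subsection{Regularity Conditions}

Fix constants $c_0\ge2$ and $\kappa\ge2$.

\begin{assumption}[Tails]\label{a1}
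Each of the variables $s_i$, $\xi_i$ and $f^\top\bm r_i$, $f\in\RR^p$, has
sub-Gaussian norm at most $c_0$ times its $L^2$ norm.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{a2}
The correlation matrix of $\bm r_i$ has smallest eigenvalue at least
$1/\kappa$.
\end{assumption}

\begin{assumption}[Sparsity]\label{a3}
The vector $\alpha$ is $k$-sparse, $k\ell\le c_*n$, and $\ell^2\le n$.
\end{assumption}

Throughout, $A_1$ is sufficiently large in terms of $(c_0,\kappa)$. Then $A_2$
is sufficiently large and $c_*>0$ is sufficiently small in terms of
$(c_0,\kappa,A_1)$. Constants $C$ depend only on $(c_0,\kappa,A_1)$.

\begin{rem}\label{r1}
These conditions contain the setting of \cite{SCW}. There
$\bm r_i=B\bm f_i+\bm u_i$ with finitely many factors, bounded loadings,
$\Sigma=BB^\top+\Sigma_u$, and the eigenvalues of $\Sigma_u$ bounded above and
below. So $\Sigma$ has bounded diagonal and Assumption~\ref{a2} holds. Also
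$\|f^\top\bm r_i\|_{\psi_2}\lesssim\|B^\top f\|+\|f\|\lesssim\|f\|_\Sigma$.
Under their sparsity condition we may take $d=1$ and
$k=p\wedge\lfloor\sqrt n/(\log p\log n)\rfloor$. Then Assumption~\ref{a3} holds
for large $n$, both margins tend to zero, and Algorithm~\ref{alg} runs in
polynomial time.
\end{rem}

\subsection{Gaussian Expansion of the Debiased Estimator}

Let $\vartheta=\max_j\Sigma_{jj}\Theta_{jj}\le\kappa$ be the largest variance
inflation factor. Define
\[
\se_j=\sigma\|v_j\|/\|\wh R_j\|,\qquad Z_j=v_j^\top\xi/(\sigma\|v_j\|).
\]
Given $\mathcal F$, each $Z_j$ has mean zero and variance one. The vector $Z$
is conditionally Gaussian if $\xi$ is Gaussian. In general each $Z_j$ is within
$C/\sqrt n$ of $N(0,1)$ in conditional Kolmogorov distance
(Lemma~\ref{lg}).

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1}--\ref{a3}, with probability at least
$1-C/(n\vee p)$ the program \eqref{con1}--\eqref{con2} is feasible and
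\[
\frac{\wh\alpha_j^{\rm db}-\alpha_j}{\se_j}=Z_j+\Delta_j\quad(1\le j\le p),
\qquad \|\Delta\|_{(d)}\le\frac{Ck\ell}{\sqrt n}.
\]
In particular, $|\Delta_j|\le Ck\ell/\sqrt{nd}$ for all but $d-1$ indices. On
the same event,
\[
\se_j\le(1+C\eta)\,\sigma\sqrt{\frac{\vartheta}{n\Sigma_{jj}}},\qquad
\Bigl|\frac{\wh\sigma}{\sigma}-1\Bigr|\le C(\eta+k\eta^2).
\]
If $d=1$, then $\vartheta$ may be replaced by $\Sigma_{jj}\Theta_{jj}$.
\end{theorem}

\begin{rem}
The case $d=1$ is in substance the expansion of \cite{JM14}. In a factor model
its variance bound satisfies $\Theta_{jj}\le(\Sigma_u^{-1})_{jj}$, so leaving
the factors in costs no efficiency. The new content is the case $d>1$.
\end{rem}

\subsection{Validity of FDR Control}

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1}--\ref{a3}, for every $d\in\{1,\dots,k\}$, every
$q\in(0,1)$ and every $\gamma\in\RR^p$, Algorithm~\ref{alg} satisfies
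\[
\mathrm{FDR}\le q+\frac{C}{n\vee p}.
\]
\end{theorem}

\begin{rem}
Theorem~\ref{t2} has no counterpart of the empirical convergence condition in
\cite[Assumption~6]{SCW}. That condition is restrictive under pervasive
factors. For Gaussian errors with common correlation $\rho>0$, the null
statistics $T^\gamma_j$ share a normal component of variance $\rho$, so their
empirical distribution has a random limit. The conclusion
$\mathrm{FDP}\le q+o_P(1)$ of \cite{SCW} follows here from Markov's inequality
if the algorithm is run at a level $q_n\to0$. Theorem~\ref{t3} shows that the
level enters the power bound only through a remainder term.
\end{rem}

\subsection{Power and Minimax Optimality}

Suppose $k_*\ge1$. Define the standardized effects
\[
a_j=\frac{|\alpha_j|\sqrt{n\Sigma_{jj}}}{\sigma\sqrt\vartheta},\qquad
b_j=\frac{|\gamma_j|\sqrt{n\E s_1^2}}{\sqrt{\Sigma_{jj}}}.
\]
Let $t_0=\sqrt{2\log(p/k_*)}$. For thresholds $t_\alpha,t_\gamma\in[1,t_0]$ put
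\begin{gather*}
\mathcal A=\{(x,y):x\ge t_\alpha,\ y\ge t_\gamma,\ x^2+y^2\ge t_0^2\},\\
\Psi(a,b)=\PP\{(a+G_1,b+G_2)\notin\mathcal A\}.
\end{gather*}
The set $\mathcal A$ is closed under increasing either coordinate, so $\Psi$ is
nonincreasing in both arguments. It is also 1-Lipschitz, by the total variation
bound for a Gaussian shift.

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1}--\ref{a3} hold. Let $t_\alpha,t_\gamma\in[1,t_0]$
satisfy $\|\gamma\|_0\le k_*e^{t_\alpha^2/2}$ and $k\le k_*e^{t_\gamma^2/2}$.
Then Algorithm~\ref{alg} satisfies
\begin{align*}
\mathrm{FNR}\le{}&\frac1{k_*}\sum_{j\in\mathcal S_1}\Psi(a_j-2\eps_\alpha,b_j)\\
&+C\Bigl[\frac{d-1}{qk_*}+\eps_\gamma
+\frac{\log\{et_\alpha\log(5k_*)/q\}}{t_\alpha}
+\frac{\log(et_\gamma/q)}{t_\gamma}\Bigr].
\end{align*}
If $d=1$, then $\vartheta$ may be replaced by $\Sigma_{jj}\Theta_{jj}$ in $a_j$.
\end{theorem}

\begin{rem}
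Suppose the rule of \cite{SCW} makes $O(k_*)$ rejections, where $k_*=o(p)$, and
its estimated fraction of nonzero $\gamma_j$ stays away from zero. Then its
$p$-value cutoff is $O(k_*/p)$, so it requires \emph{both} statistics to exceed
$t_0-o(1)$. The quadrant $[t_0,\infty)^2$ lies inside $\mathcal A$. For example,
if $k_*=p^{0.1}$ and $k=p^{0.2}$, then $t_\gamma=t_0/3$.
\end{rem}

To state optimality, let $\mathcal P(a,b)$ be the class of models \eqref{model}
that satisfy Assumptions~\ref{a1} and \ref{a2}, have $\|\alpha\|_0\le k$ and
$\|\gamma\|_0\le k_\gamma$, and have exactly $k_*$ active mediators, each with
$a_j\ge a$ and $b_j\ge b$. Here $k,k_\gamma\le p$, and all these parameters may
depend on $n$. Define
\[
\mathfrak R(a,b)=\inf_{\wh{\mathcal S}}\sup_{\mathcal P(a,b)}
(\mathrm{FDR}+\mathrm{FNR}),\qquad
\varrho=\frac{k\log p}{\sqrt{nk_*}},
\]
where the infimum is over all selection procedures. In the next two results,
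$\Psi$ is formed with
\[
t_\alpha=\sqrt{2\log(k_\gamma/k_*)},\qquad t_\gamma=\sqrt{2\log(k/k_*)}.
\]

\begin{theorem}\label{t4}
Let $n\to\infty$ with $p\ge n$, $\log^2p=o(n)$, $k\log p=o(n)$,
$t_\gamma\to\infty$ and $t_\alpha/\log\log(16k_*)\to\infty$. For all positive
sequences $a,b$ and every sequence $\omega\to\infty$,
\begin{equation}\label{sandwich}
\Psi(a-c\varrho,b)-o(1)\;\le\;\mathfrak R(a,b)\;\le\;\Psi(a-\omega\varrho,b)+o(1).
\end{equation}
The lower bound always holds with $c=0$. It holds with $c=(1-2\zeta)/24$ if
$k\le p^\zeta$ for a fixed $\zeta\in(0,1/2)$. The upper bound is attained by
Algorithm~\ref{alg} with $d=\lceil k_*/\omega\rceil$ and
$q=\max\{\omega^{-1/2},t_\alpha^{-1},t_\gamma^{-1}\}$.
\end{theorem}

\begin{corollary}\label{c1}
Under the conditions of Theorem~\ref{t4}, if $k\log p=o(\sqrt{nk_*})$, then
$\mathfrak R(a,b)=\Psi(a,b)+o(1)$ for all positive sequences $a,b$. If
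$k\le p^\zeta$ for a fixed $\zeta\in(0,1/2)$, the converse also holds.
\end{corollary}

\begin{rem}
For bounded $k_*$ the condition is the classical $k=o(\sqrt n/\log p)$. For
$k_*\asymp\sqrt k$ it is $k=o(n^{2/3}/\log^{4/3}p)$. As $k/k_*$ diverges more
and more slowly, it approaches $k=o(n/\log^2p)$. The order $d$ can be chosen
without knowing $k_*$. Fix a tolerance $\epsilon$ and take
$d=\lceil k^2\ell^2/(n\epsilon^2)\rceil$, provided this is at most $k$. Then
$\eps_\alpha\le A_2\epsilon$ and $(d-1)/k_*\le\varrho^2/\epsilon^2$, so
Theorem~\ref{t3} covers all $k_*$ with $\varrho^2=o(q\epsilon^2)$ at once.
\end{rem}

\section{Conclusion}

FDR control for individual mediation effects needs neither a factor model nor
an estimate of the precision matrix. The sparsity that can be tolerated without
loss of power is $\sqrt{nk_*}/\log p$, which grows with the number of active
mediators.

The results have limits. They concern Algorithm~\ref{alg}, not the rule of
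\cite{SCW}. The algorithm needs an upper bound $k$ and sufficiently large
tuning constants. For $d>1$ our variance bound involves the largest variance
inflation factor. The power remainder decays slowly, so the rule may be
conservative in moderate samples; we report no numerical study. Finally,
passing $\sqrt n/\log p$ by an unbounded factor at no loss of power requires
$d\to\infty$ in our method, and the program then has superpolynomial size. We
do not know whether the threshold $\sqrt{nk_*}/\log p$ can be reached in
polynomial time.

\begin{thebibliography}{99}\small
\bibitem{ACR} Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple
testing boundary for sparse sequences. \emph{Ann. Statist.} 52.
\bibitem{BK} Baron, R. M. and Kenny, D. A. (1986). The moderator--mediator
variable distinction in social psychological research. \emph{J. Pers. Soc.
Psychol.} 51.
\bibitem{BZ} Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the Lasso with
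degrees-of-freedom adjustment. \emph{Bernoulli} 28.
\bibitem{BCW} Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root
Lasso: pivotal recovery of sparse signals via conic programming.
\emph{Biometrika} 98.
\bibitem{BH} Bogomolov, M. and Heller, R. (2018). Assessing replicability of
findings across two studies of multiple features. \emph{Biometrika} 105.
\bibitem{CG} Cai, T. T. and Guo, Z. (2017). Confidence intervals for
high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann.
Statist.} 45.
\bibitem{Dai} Dai, J. Y., Stanford, J. L. and LeBlanc, M. (2022). A
multiple-testing procedure for high-dimensional mediation hypotheses.
\emph{J. Amer. Statist. Assoc.} 117.
\bibitem{Hoe} Hoeffding, W. (1963). Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem{JJ} Javanmard, A. and Javadi, H. (2019). False discovery rate control
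via debiased Lasso. \emph{Electron. J. Stat.} 13.
\bibitem{JM13} Javanmard, A. and Montanari, A. (2013). Nearly optimal sample size
in hypothesis testing for high-dimensional regression. \emph{Proc. 51st
Allerton Conference}.
\bibitem{JM14} Javanmard, A. and Montanari, A. (2014). Confidence intervals and
hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn.
Res.} 15.
\bibitem{JM18} Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso:
optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46.
\bibitem{LL} Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for
testing a large number of composite null hypotheses. arXiv:2612.05211.
\bibitem{Liu} Liu, Z., Shen, J., Barfield, R., Schwartz, J., Baccarelli, A. A. and
Lin, X. (2022). Large-scale hypothesis testing for causal mediation effects with
applications in genome-wide epigenetic studies. \emph{J. Amer. Statist.
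Assoc.} 117.
\bibitem{MF} Model-free high dimensional mediator selection with false discovery
rate control (2025). arXiv:2505.09105.
\bibitem{Oli} Oliveira, R. I. (2016). The lower tail of random quadratic forms
with applications to ordinary least squares. \emph{Probab. Theory Related
Fields} 166.
\bibitem{RSZZ} Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic
normality and optimalities in estimation of large Gaussian graphical models.
\emph{Ann. Statist.} 43.
\bibitem{SCW} Shi, C., Chen, Z. and Wang, C. D. (2026). Factor-adjusted multiple
testing for high-dimensional individual mediation effects. arXiv:2602.16497.
\bibitem{Ver} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of
random matrices. In \emph{Compressed Sensing}, Cambridge Univ. Press.
\bibitem{WR} Wang, R. and Ramdas, A. (2022). False discovery rate control with
e-values. \emph{J. R. Stat. Soc. B} 84.
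\bibitem{HIMA} Zhang, H. et al. (2016). Estimating and testing high-dimensional
mediation effects in epigenetic studies. \emph{Bioinformatics} 32.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

Section~A proves the results of the main text, using four lemmas proved in
Section~B. The statistics and the standardized effects are invariant under
rescaling $y$, $s$ and the columns of $M$. Except in the lower bound, we
therefore assume $\sigma=1$, $\E s_1^2=1$ and $\Sigma_{jj}=1$. We write
\[
\wh\Sigma=\wh R^\top\wh R/n,\qquad D=\mathrm{diag}(\wh\Sigma_{jj}^{1/2}),\qquad
W_j=s^\top R_j/\sqrt n,
\]
so that $X=\wh RD^{-1}/\sqrt n$. Taking $u=h=e_j$ in \eqref{con2} shows that
every feasible $V$ satisfies
\begin{equation}\label{vlow}
\|v_j\|\ge v_j^\top X_j\ge1-A_1\sqrt d\,\eta\ge1/2 .
\end{equation}
On the $\mathcal F$-measurable event where $V$ is undefined, we set
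$Z_j=n^{-1/2}\sum_i\xi_i$ and $N_j=j$.

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{t1}}

Work on the events of Lemma~\ref{ldev} for $\nu=1$ and $\nu=d$, and of
Lemma~\ref{llasso}. In particular $D_{jj}=1+O(\eta)$ and
$\|s\|^2=n\{1+O(\eta)\}$.

\emph{Feasibility.} The constants in this step do not depend on $A_1$. We show
that $V^*=\wh R\Theta D/\sqrt n$ is feasible. Clearly $V^{*\top}s=0$. For
$d$-sparse $u$ and $h$, Lemma~\ref{ldev} gives
\[
|u^\top(V^{*\top}X-I)h|=|(\Theta Du)^\top(\wh\Sigma-\Sigma)(D^{-1}h)|
\le C\sqrt d\,\eta\,\|\Theta Du\|_\Sigma\|D^{-1}h\|_\Sigma .
\]
Here $\|\Theta Du\|_\Sigma^2=u^\top D\Theta Du\le2\kappa\|u\|^2$. By the same
lemma, $\|D^{-1}h\|_\Sigma^2\le2\|Xh\|^2$. This proves \eqref{con2}.

For \eqref{con1}, let $z$ be one of the $p+1$ vectors
$s,R\Theta e_1,\dots,R\Theta e_p$. Its entries are i.i.d.\ with bounded
sub-Gaussian norm. With probability $1-Ce^{-\ell}$, all entries of all these
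vectors are at most $C\sqrt\ell$ in absolute value. The variable
$|z_i|^3\mathbf 1\{|z_i|\le C\sqrt\ell\}$ has bounded mean. It is at most
$C\sqrt\ell z_i^2$, so its sub-exponential norm is at most $C\sqrt\ell$.
Bernstein's inequality and a union bound give, with probability
$1-Ce^{-\ell}$ and for all these $z$,
\[
\|z\|_3^3\le Cn+C\sqrt\ell(\sqrt{n\ell}+\ell)\le Cn,
\]
where we used $\ell^2\le n$. For $z=R\Theta e_j$ it follows that
$\|z\|\le n^{1/6}\|z\|_3\le C\sqrt n$, and so
\[
\|v_j^*\|_3\le D_{jj}n^{-1/2}\bigl(\|z\|_3+\|s\|_3\|z\|/\|s\|\bigr)\le Cn^{-1/6}.
\]
Thus $V^*$ is feasible when $A_1$ is large.

\emph{Variance.} Lemma~\ref{ldev} with $\nu=1$ gives
$\|v_j^*\|^2=D_{jj}^2(\Theta\wh\Sigma\Theta)_{jj}\le(1+C\eta)\Theta_{jj}$. The
bounds on $\se_j$ follow from the optimality of $V$ and from
$\|\wh R_j\|=\sqrt nD_{jj}$. The bound on $\wh\sigma$ is part of
Lemma~\ref{llasso}.

\emph{Bias.} Let $h=\wh\beta-\beta$. Since $V^\top P=V^\top$,
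\[
\wh\beta^{\rm db}-\beta=V^\top\xi-(V^\top X-I)h .
\]
Fix the data, and let $\wt h$ be the random $d$-sparse vector of
Lemma~\ref{lmau}. For any $d$-sparse unit vector $u$, constraint \eqref{con2},
Jensen's inequality and Lemma~\ref{llasso} yield
\begin{align*}
|u^\top(V^\top X-I)h|
&\le A_1\sqrt d\,\eta\,\wt\E\|X\wt h\|
\le A_1\eta\bigl(d\|Xh\|^2+\|h\|_1^2\bigr)^{1/2}\\
&\le C\eta\,(dk\ell+k^2\ell)^{1/2}\le Ck\ell/\sqrt n .
\end{align*}
The supremum of the left side over $u$ is $\|(V^\top X-I)h\|_{(d)}$. Dividing
coordinate $j$ by $\|v_j\|$ and using \eqref{vlow} completes the proof. \qed

\subsection{Proof of Theorem~\ref{t2}}

Let $\mathcal E$ be the event used in the previous proof, intersected with
$\{\max_j|Z_j|\le C\sqrt\ell\}$. Each $Z_j$ is sub-Gaussian given $\mathcal F$,
so $\PP(\mathcal E^c)\le Ce^{-\ell}$. On $\mathcal E$ we also have
$\max_j|W_j|\le C\sqrt\ell$, by Lemma~\ref{ldev}. Let $\mathcal B$ consist of
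the $d-1$ indices with the largest $|\Delta_j|$.

Put $\varsigma=C(\eta+k\eta^2)$, which is at most $1/8$ when $c_*$ is small.
Since $d\le k$ and $d\ell\le n$,
\begin{equation}\label{vs}
\varsigma\sqrt\ell=C\Bigl(\frac{\ell}{\sqrt n}
+\frac{k\ell}{\sqrt{nd}}\sqrt{\frac{d\ell}{n}}\Bigr)\le\frac{Ck\ell}{\sqrt{nd}}.
\end{equation}
Write $\mu_j^\alpha=\alpha_j/(\wh\sigma\,\se_j)$ and
$\mu_j^\gamma=\gamma_j\|s\|/D_{jj}$. Then
\[
T_j^\alpha=\mu_j^\alpha+\frac{Z_j+\Delta_j}{\wh\sigma},\qquad
T_j^\gamma=\mu_j^\gamma+\frac{\sqrt n\,W_j}{\|s\|D_{jj}} .
\]
By Theorem~\ref{t1} and \eqref{vs}, for $A_2$ large we have on $\mathcal E$
\begin{equation}\label{approx}
|T_j^\alpha-\mu_j^\alpha-Z_j|\le\eps_\alpha/2\quad(j\notin\mathcal B),\qquad
|T_j^\gamma-\mu_j^\gamma-W_j|\le\eps_\gamma/2\quad(\text{all }j).
\end{equation}

Define, on the whole probability space,
\[
\Xi=\sum_{j:\,\alpha_j=0}w(N_j)\,g_{\eps_\alpha/2}(Z_j)
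+\frac1k\sum_{j:\,\alpha_j\ne0,\ \gamma_j=0}g_{\eps_\gamma/2}(W_j).
\]
The weights $w(N_j)$ are $\mathcal F$-measurable and sum to at most one. The
second sum has at most $k$ terms. Lemma~\ref{lg}(c) therefore gives
$\E\,\Xi\le2$. By \eqref{approx} and Lemma~\ref{lg}(a),
$\sum_{j\notin\mathcal S_1\cup\mathcal B}E_j\le\Xi$ on $\mathcal E$. This bound
is pathwise, so it does not matter that $\mathcal B$ depends on $\xi$.

If $\wh{\mathcal S}\ne\emptyset$, then $|\wh{\mathcal S}|\ge\wh N\ge3(d-1)/q$,
and $1/\wh N\le qE_j/3$ for every $j\in\wh{\mathcal S}$. Hence, on $\mathcal E$,
\[
\mathrm{FDP}\le\frac{d-1}{\wh N}
+\frac q3\sum_{j\notin\mathcal S_1\cup\mathcal B}E_j\le\frac q3(1+\Xi).
\]
The final bound is trivial if $\wh{\mathcal S}=\emptyset$. Taking expectations
gives $\mathrm{FDR}\le q+\PP(\mathcal E^c)$. \qed

\subsection{Proof of Theorem~\ref{t3}}

Put
\[
\delta=\frac{7\log\{et_\alpha\log(5k_*)/q\}}{t_\alpha}
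+\frac{7\log(et_\gamma/q)}{t_\gamma}.
\]
We may assume $\delta\le1$, since otherwise the bound is trivial. For
$B\ge e$, the function $x\mapsto\log(Bx)/x$ decreases on $[1,\infty)$. So for
all $x\ge t_\alpha$ and $y\ge t_\gamma$,
\begin{equation}\label{slack}
e^{\delta x}\ge\{ex\log(5k_*)/q\}^7,\qquad e^{\delta y}\ge(ey/q)^7,\qquad
1/\delta\le x\wedge y .
\end{equation}

\emph{Step 1: lower bounds on the statistics.} For $j\in\mathcal S_1$ let
$Z_j'=\mathrm{sgn}(\alpha_j)Z_j$ and $W_j'=\mathrm{sgn}(\gamma_j)W_j$. We claim
that on $\mathcal E$, for $j\in\mathcal S_1\setminus\mathcal B$ and
$0\le x\le\tau$,
\begin{equation}\label{imp}
\begin{aligned}
a_j+Z_j'\ge x+2\eps_\alpha&\ \Longrightarrow\ |T_j^\alpha|\ge x+\eps_\alpha,\\
b_j+W_j'\ge x+2\eps_\gamma&\ \Longrightarrow\ |T_j^\gamma|\ge x+\eps_\gamma .
\end{aligned}
\end{equation}
For the first line, Theorem~\ref{t1} gives $|\mu_j^\alpha|\ge(1-\varsigma)a_j$;
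this is the only place where $\vartheta$ enters. Let
$\bar a=(x+2\eps_\alpha-Z_j')_+$, so that $\bar a\le a_j$. Since
$\bar a\le C\sqrt\ell+2\eps_\alpha$ and $\varsigma\le1/8$, inequality \eqref{vs}
gives $\varsigma\bar a\le\eps_\alpha/2$. By \eqref{approx},
\[
|T_j^\alpha|\ge(1-\varsigma)\bar a+Z_j'-\eps_\alpha/2\ge x+\eps_\alpha .
\]
The second line follows in the same way, using $|\mu_j^\gamma|\ge(1-C\eta)b_j$
and $\eta\sqrt\ell=\ell/\sqrt n$.

\emph{Step 2: lower bounds on the scores.} Let
$\mathcal E'=\mathcal E\cap\{\sum_lg_{\eps_\gamma/2}(W_l)\le p/\delta\}$. By
Lemma~\ref{lg}(c) and Markov's inequality,
$\PP(\mathcal E'^c)\le\delta+Ce^{-\ell}$. Let $\mathcal G$ be the set of
$j\in\mathcal S_1$ such that
\[
(a_j+Z_j'-2\eps_\alpha-\delta,\ b_j+W_j'-2\eps_\gamma-\delta)\in\mathcal A .
\]
Work on $\mathcal E'$ and fix $j\in\mathcal G\setminus\mathcal B$. Truncate both
coordinates of this point from above at $t_0$. The resulting point $(x,y)$
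still lies in $\mathcal A$, and $x+\delta,y+\delta\le\tau$. By \eqref{imp},
Lemma~\ref{lg}(b) and \eqref{slack},
\begin{equation}\label{glow}
g_{\eps_\alpha}(T_j^\alpha)\ge\frac{e^{x^2/2+\delta x}}{28x^2},\qquad
g_{\eps_\gamma}(T_j^\gamma)\ge\frac{e^{y^2/2+\delta y}}{28y^2}
\ge\frac{3e^{y^2/2}}{q\delta}.
\end{equation}
Since $k\le k_*e^{y^2/2}$, the second entry in \eqref{score} is at least
$3/(q\delta k_*)$.

The function $g_\eps(z)$ increases with $|z|$. Counting the indices with
$\gamma_l\ne0$ and $\gamma_l=0$ separately, and using \eqref{approx},
Lemma~\ref{lg}(a) and \eqref{glow}, we get
\[
N_j\le\|\gamma\|_0
+\frac{\sum_{l:\gamma_l=0}g_{\eps_\gamma}(T_l^\gamma)}{g_{\eps_\gamma}(T_j^\gamma)}
\le\|\gamma\|_0+pe^{-y^2/2}\le2k_*e^{x^2/2}.
\]
The last step uses $x\ge t_\alpha$ and $x^2+y^2\ge t_0^2$. Thus
$N_j+3\le5k_*e^{x^2/2}$ and $\log(N_j+3)\le\frac32x^2\log(5k_*)$. With
\eqref{glow}, \eqref{slack} and $e^7>1008$, this gives
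\[
w(N_j)\,g_{\eps_\alpha}(T_j^\alpha)
\ge\frac{e^{\delta x}}{336\,k_*x^6\log^2(5k_*)}\ge\frac{3}{q\delta k_*}.
\]
So $E_j\ge3/(q\delta k_*)$ for every $j\in\mathcal G\setminus\mathcal B$.

\emph{Step 3: selection.} If $N=|\mathcal G\setminus\mathcal B|$ is at least
$\max\{\delta k_*,3(d-1)/q\}$, then $N$ is admissible in Algorithm~\ref{alg},
and all of $\mathcal G\setminus\mathcal B$ is selected. In either case, on
$\mathcal E'$,
\[
|\mathcal G\setminus\wh{\mathcal S}|\le\delta k_*+4(d-1)/q .
\]
It remains to bound $\PP(j\notin\mathcal G)$. The horizontal and vertical
sections of $\mathcal A$ are half-lines or empty, and $W_j'$ is
$\mathcal F$-measurable. By Lemma~\ref{lg}(d) we may replace $Z_j'$ by $G_1$
conditionally on $\mathcal F$, and then $W_j'$ by $G_2$ conditionally on $G_1$,
at a total cost of $C/\sqrt n$. Since $\Psi$ is Lipschitz,
\[
\PP(j\notin\mathcal G)\le\Psi(a_j-2\eps_\alpha,b_j)+C(\delta+\eps_\gamma).
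\]
Averaging over $j\in\mathcal S_1$ and adding
$\PP(\mathcal E'^c)+\delta+4(d-1)/(qk_*)$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{t4}}

\emph{Upper bound.} Here $\ell=\log p$. With the stated $d$ and $q$, for large
$n$ we have $2\eps_\alpha\le2A_2\varrho\sqrt\omega\le\omega\varrho$ and
$(d-1)/(qk_*)\le\omega^{-1/2}$. The level $q$ and the other remainder terms in
Theorem~\ref{t3} tend to zero. Theorems~\ref{t2} and \ref{t3} give the claim.

\emph{Lower bound.} Put $a'=(a-c\varrho)_+$. We first bound the average risk
over models with independent mediators and effect size $a'$. For $c>0$ we then
show that each of these models is statistically indistinguishable from a
mixture of models in $\mathcal P(a,b)$.

\emph{Step 1: independent mediators.} Let $s_i$ be uniform on $\{\pm1\}$,
$\bm r_i\sim N(0,I)$, $\xi_i\sim N(0,1)$ and $\alpha_s=0$. Give the first
$\lceil p/2\rceil$ indices labels $11,01,10,00$ uniformly at random, subject to
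the counts
\[
n_{11}=k_*,\qquad n_{01}=\lfloor k_\gamma/8\rfloor,\qquad
n_{10}=\lfloor k/8\rfloor .
\]
Then $n_{00}\ge p/8$ for large $n$. Set $\alpha_j=a'/\sqrt n$ on labels $11$ and
$10$, and $\gamma_j=b/\sqrt n$ on labels $11$ and $01$. All other coefficients
are zero. Let $H$ be the set with label $11$, and let $J$ be uniform on $H$.
Write $Q$ for the joint law of the labels, $J$ and the data. Let $L\in[0,2]$ be
the sum of the false discovery and false negative proportions of a given
procedure $\wh{\mathcal S}$, computed with $H$ as the true set. We show that
\begin{equation}\label{bayes}
\E_QL\ge\Psi(a',b)-o(1),
\end{equation}
uniformly over procedures.

Let $K=t_\alpha\wedge t_\gamma\to\infty$ and $\delta=K^{-1/2}$. Put
$\wt{\mathcal S}=\wh{\mathcal S}$ if $|\wh{\mathcal S}|\le Kk_*$, and
$\wt{\mathcal S}=\emptyset$ otherwise. In the second case the false discovery
proportion is at least $1-1/K$. Hence
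\begin{equation}\label{trunc}
\E_QL\ge1-1/K-Q(J\in\wt{\mathcal S}).
\end{equation}
For $o\in\{01,10,00\}$, let $Q^o$ be the law obtained by changing the label of
$J$ to $o$ before generating the data. For $o\in\{01,00\}$ we also change the
direct effect to $\alpha_s=a'b/n$. These comparison laws need not belong to
$\mathcal P(a,b)$. Under $Q^o$, given the new labels and the data, $J$ is
uniform on $n_o+1$ indices. So
\begin{equation}\label{exch}
Q^o(J\in\wt{\mathcal S})\le Kk_*/(n_o+1).
\end{equation}
The log-likelihood ratios of $Q$ with respect to $Q^{01}$, $Q^{10}$ and $Q^{00}$
are $\Lambda_1$, $\Lambda_2$ and $\Lambda_1+\Lambda_2$. Under $Q$,
\[
\Lambda_1=\wt aG_1+\wt a^2/2\le(\wt a+G_1)^2/2,\qquad
\Lambda_2=bG_2+b^2/2\le(b+G_2)^2/2 .
\]
Here $\wt a=a'\|R_J\|/\sqrt n$, and $G_1=R_J^\top\xi/\|R_J\|$ and
$G_2=s^\top R_J/\sqrt n$ are independent standard normals. A change of measure
and \eqref{exch} give
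\[
Q\{J\in\wt{\mathcal S},\ 2\Lambda_1\le(t_\alpha-\delta)^2\}
\le8K\,e^{(t_\alpha-\delta)^2/2-t_\alpha^2/2}\le8Ke^{1/2-\sqrt K}\to0 .
\]
The same bound holds for $(\Lambda_2,t_\gamma)$ and for
$(\Lambda_1+\Lambda_2,t_0)$.

If all three log-likelihood ratios exceed these levels, then $x=|\wt a+G_1|$ and
$y=|b+G_2|$ satisfy $x>t_\alpha-\delta$, $y>t_\gamma-\delta$ and
$\|(x,y)\|>t_0-\delta$. Since
$\|(x+\delta,y+\delta)\|\ge\|(x,y)\|+\delta$, we get
$(x+\delta,y+\delta)\in\mathcal A$. The absolute values can be dropped unless
$G_1\wedge G_2<1-K$, which has probability $o(1)$. Also $\wt a\le a'(1+\eta)$
with probability $1-o(1)$. Therefore
\[
Q(J\in\wt{\mathcal S})\le1-\Psi\{a'(1+\eta),b\}+o(1).
\]
Finally, $\Psi\{a'(1+\eta),b\}=\Psi(a',b)+o(1)$. For $a'\le2t_0$ this follows
from $\eta t_0\to0$. For $a'>2t_0$, both values are within $\Phi(-t_0)$ of
$\Phi(t_\gamma-b)$. Together with \eqref{trunc}, this proves \eqref{bayes}.

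If $c=0$, the models under $Q$ belong to $\mathcal P(a,b)$ and have active set
$H$, so the lower bound follows.

\emph{Step 2: a hidden shift of all active coefficients.} Now let
$k\le p^\zeta$ and $c=(1-2\zeta)/24$. Fix the labels, and call the coefficient
vector of Step~1 $\alpha^0$. Let $u=\mathbf 1_H/\sqrt{k_*}$ and
$k'=\lfloor k/2\rfloor$. Let $\phi\in\RR^p$ be supported on a uniformly random
$k'$-subset $S$ of the last $\lfloor p/2\rfloor$ indices, with nonzero entries
equal to $\{(1-2\zeta)\log p/(8n)\}^{1/2}$. Put $\theta=\|\phi\|^2$. Then
$\theta\to0$, and $\theta\sqrt{n/k_*}\ge c\varrho$ because $k'\ge k/3$.

Generate $\bm m_i=s_i\gamma+\bm r_i$ and $y_i=\bm m_i^\top\alpha^0+\xi_i^0$ as
before. But now let $(\bm r_i,\xi_i^0)$ be centered Gaussian, independent of
$s_i$, with
\[
\mathrm{Cov}(\bm r_i)=\Sigma=I+u\phi^\top+\phi u^\top,\qquad
\mathrm{Cov}(\bm r_i,\xi_i^0)=-\phi,\qquad \mathrm{Var}(\xi_i^0)=1 .
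\]
The vectors $u$ and $\phi$ have disjoint supports. So $\Sigma$ has unit
diagonal and smallest eigenvalue $1-\sqrt\theta$, and
\[
\Theta=I+\frac{\theta uu^\top+\phi\phi^\top-u\phi^\top-\phi u^\top}{1-\theta}.
\]
Regressing $\xi_i^0$ on $\bm r_i$ gives $\xi_i^0=f^\top\bm r_i+\xi_i$, where
$\xi_i$ is independent of $(s_i,\bm r_i)$ and
\[
f=-\Theta\phi=\frac{\theta u-\phi}{1-\theta},\qquad
\sigma^2=\mathrm{Var}(\xi_i)=1-\frac{\theta}{1-\theta}.
\]
The data therefore follow \eqref{model} with $\alpha=\alpha^0+f$ and
$\alpha_s=-\gamma^\top f$. This $\alpha$ has at most $k_*+k/8+k/2\le k$ nonzero
entries, and the active set is exactly $H$. Since
$\vartheta\le1+\theta/(1-\theta)$, we have $\sigma^2\vartheta\le1$. So for
$j\in H$,
\[
a_j\ge\sqrt n\,\alpha_j\ge a'+\theta\sqrt{n/k_*}\ge a,\qquad b_j=b .
\]
Thus, for large $n$, each of these models belongs to $\mathcal P(a,b)$.

\emph{Step 3: the shift cannot be detected.} The covariance of
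$(\bm r_i,\xi_i^0)$ is $I+F_\phi$, where
\[
F_\phi=\sqrt2(\bar u\bar\phi^\top+\bar\phi\bar u^\top),\qquad
\bar u=(u,-1)/\sqrt2,\qquad\bar\phi=(\phi,0).
\]
It is positive definite for large $n$. Let $\mathcal L_\phi$ be the likelihood
ratio of the $n$ error vectors with respect to the standard Gaussian law of
Step~1. Let $\phi'$ be an independent copy of $\phi$, with support $S'$. The
Gaussian integral gives
\[
\E_0(\mathcal L_\phi\mathcal L_{\phi'})=\det(I-F_\phi F_{\phi'})^{-n/2}
=(1-2\phi^\top\phi')^{-n}\le e^{4n\phi^\top\phi'}=p^{(1/2-\zeta)|S\cap S'|}.
\]
The moment generating function of a hypergeometric variable is at most that of
the corresponding binomial \cite[Theorem~4]{Hoe}. The average of the last
display over $S,S'$ is therefore at most
\[
\exp\bigl(k'^2p^{1/2-\zeta}/\lfloor p/2\rfloor\bigr)\le\exp(p^{\zeta-1/2})\to1 .
\]
So the mixture over $\phi$ is at chi-square divergence $o(1)$, and hence at
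total variation distance $o(1)$, from the model of Step~1. This holds uniformly
in the labels. The loss $L$ is bounded, and it is the same function of the data
under both laws because $H$ is unchanged. By \eqref{bayes}, the average risk
over the models of Step~2 is at least
$\Psi(a',b)-o(1)$.

If $a\ge c\varrho$, this is the claimed bound. Otherwise $a'=0$, and
$\Psi(0,b)\ge\Phi(t_\alpha)\to1$, so the claimed bound holds again. \qed

\subsection{Proof of Corollary~\ref{c1}}

If $\varrho\to0$, apply \eqref{sandwich} with $c=0$ and
$\omega=\varrho^{-1/2}$, and use the Lipschitz property of $\Psi$.

For the converse, take $b=2t_0$ and $a=t_\alpha+c\varrho$ with
$c=(1-2\zeta)/24$. Uniformly in $x$, we have
$\Psi(x,2t_0)=\Phi(t_\alpha-x)+o(1)$. Hence $\mathfrak R(a,b)\ge1/2-o(1)$ by
\eqref{sandwich}, while $\Psi(a,b)=\Phi(-c\varrho)+o(1)$. The two can agree up
to $o(1)$ only if $\varrho\to0$. \qed

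\section{Technical Lemmas}

Assumptions~\ref{a1}--\ref{a3} are in force throughout this section.

\begin{lemma}[Restricted deviations]\label{ldev}
There are $c,C>0$, depending only on $c_0$, with the following property. Let
$\nu\ge1$ be an integer with $\nu\ell\le cn$. Let $\mathcal K_\nu$ be the set of
vectors of the form $h$ or $\Theta h$ with $h$ $\nu$-sparse. With probability at
least $1-8e^{-\ell}$, we have $|\|s\|^2/n-1|\le C\sqrt\nu\,\eta$ and, for all
$f,f'\in\mathcal K_\nu$,
\[
|s^\top Rf|/n\le C\sqrt\nu\,\eta\|f\|_\Sigma,\qquad
|f^\top(\wh\Sigma-\Sigma)f'|\le C\sqrt\nu\,\eta\|f\|_\Sigma\|f'\|_\Sigma .
\]
\end{lemma}

\begin{proof}
We use the following bound \cite[Theorem~5.39 and Remark~5.40]{Ver}. Let
$z_i\in\RR^m$ be i.i.d.\ with $\E z_iz_i^\top=I$ and bounded sub-Gaussian norm.
Then, with probability at least $1-2e^{-x}$, the spectral norm of
$n^{-1}\sum_iz_iz_i^\top-I$ is at most $C\max\{\sqrt{(m+x)/n},(m+x)/n\}$.

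Each pair $f,f'\in\mathcal K_\nu$ lies in one of at most $4p^{2\nu}$ fixed
subspaces of dimension at most $2\nu$. For one such subspace, let the columns
of $U$ be a basis with $U^\top\Sigma U=I$. Apply the bound to
$z_i=(s_i,U^\top\bm r_i)$ with $x=3\nu\ell$, and take a union bound over
subspaces. This gives the first two claims, and the third with $R^\top R/n$ in
place of $\wh\Sigma$. Finally,
\[
f^\top(R^\top R/n-\wh\Sigma)f'=\frac{(s^\top Rf)(s^\top Rf')}{n\|s\|^2},
\]
which is at most $C\nu\eta^2\|f\|_\Sigma\|f'\|_\Sigma$ in absolute value.
\end{proof}

The next lemma is Maurey's sampling argument. Its use for restricted
eigenvalues in Lemma~\ref{llasso} is the transfer principle of \cite{Oli}.

\begin{lemma}[Sparsification]\label{lmau}
Let $X$ have unit columns. For every $h\in\RR^p$ and every integer $\nu\ge1$,
there is a random $\nu$-sparse vector $\wt h$ such that $\wt\E\wt h=h$ and
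$\wt\E\|X\wt h\|^2\le\|Xh\|^2+\|h\|_1^2/\nu$.
\end{lemma}

\begin{proof}
For $h\ne0$, average $\nu$ independent copies of the vector that equals
$\|h\|_1\mathrm{sgn}(h_j)e_j$ with probability $|h_j|/\|h\|_1$. Each copy has
mean $h$, and its image under $X$ has norm $\|h\|_1$. The bias--variance
decomposition gives the bound.
\end{proof}

\begin{lemma}[Initial estimator]\label{llasso}
With probability at least $1-Ce^{-\ell}$, the error $h=\wh\beta-\beta$ satisfies
$\|h\|_1\le Ck\sqrt\ell$ and $\|Xh\|^2\le Ck\ell$, and
$|\wh\sigma-1|\le C(\eta+k\eta^2)$.
\end{lemma}

\begin{proof}
This is the standard argument of \cite{BCW}. We include it to show that the
largest eigenvalue of $\Sigma$ plays no role. Put $\lambda=A_1\eta$ and
$\wt\xi=P\xi$. By sub-Gaussian concentration given $\mathcal F$, with
probability $1-Ce^{-\ell}$ we have $\|\wt\xi\|=\sqrt n\{1+O(\eta)\}$ and
$\|X^\top\wt\xi\|_\infty=O(\sqrt\ell)$, with constants depending only on $c_0$.
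So $\|X^\top\wt\xi\|_\infty\le\lambda\|\wt\xi\|/2$ when $A_1$ is large. Let $S$
be the support of $\beta$. Convexity of the norm and optimality of $\wh\beta$
give
\begin{equation}\label{basic}
-\tfrac\lambda2\|h\|_1\le\|\wt\xi-Xh\|-\|\wt\xi\|
\le\lambda(\|h_S\|_1-\|h_{S^c}\|_1).
\end{equation}
Hence $\|h_{S^c}\|_1\le3\|h_S\|_1$, and so $\|h\|_1^2\le16k\|h\|^2$.

Let $\nu=\lceil128\kappa k\rceil$. By Lemma~\ref{ldev}, with probability
$1-Ce^{-\ell}$ every $\nu$-sparse $f$ satisfies
$\|Xf\|^2\ge\frac12\|D^{-1}f\|_\Sigma^2\ge\|f\|^2/(4\kappa)$. Apply this to the
vector $\wt h$ of Lemma~\ref{lmau} and use Jensen's inequality. We obtain
\[
\|Xh\|^2\ge\frac{\|h\|^2}{4\kappa}-\frac{\|h\|_1^2}{\nu}
\ge\frac{\|h\|_1^2}{128\kappa k}.
\]
On the other hand, \eqref{basic} gives
\[
\|Xh\|^2=\|\wt\xi-Xh\|^2-\|\wt\xi\|^2+2\wt\xi^\top Xh
\le3\lambda\|\wt\xi\|\|h\|_1+\lambda^2\|h\|_1^2 .
\]
For small $c_*$ we have $\lambda^2\le1/(256\kappa k)$. The last two displays then
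give $\|h\|_1\le768\kappa k\lambda\|\wt\xi\|\le Ck\sqrt\ell$, and in turn
$\|Xh\|^2\le Ck\ell$. Finally, \eqref{basic} gives
$|\wh\sigma-\|\wt\xi\|/\sqrt n|\le\lambda\|h\|_1/\sqrt n\le Ck\eta^2$.
\end{proof}

\begin{lemma}[The function $g_\eps$ and the leading terms]\label{lg}
\leavevmode
\begin{enumerate}
\item[(a)] If $|z-z'|\le\eps/2$, then $g_\eps(z)\le g_{\eps/2}(z')$.
\item[(b)] If $1\le x\le\tau$ and $|z|\ge x+\eps$, then
$g_\eps(z)\ge e^{x^2/2}/(7x^2)$.
\item[(c)] $\E\{g_{\eps_\alpha/2}(Z_j)\mid\mathcal F\}\le1$ and
$\E\,g_{\eps_\gamma/2}(W_j)\le1$.
\item[(d)] The law of $Z_j$ given $\mathcal F$, and the law of $W_j$, are within
$C/\sqrt n$ of $N(0,1)$ in Kolmogorov distance.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\cosh(x+y)\le e^{|y|}\cosh x$. For (b), keep only the
term $i=\lfloor x\rfloor$. It is at least
$e^{ix-i^2/2}/(4x^2)\ge e^{(x^2-1)/2}/(4x^2)$.

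For (c), we have $\log\E e^{x\xi_1}\le x^2/2+C|x|^3$ for all real $x$. This
follows from Taylor's formula when $|x|\le1$ and from sub-Gaussianity when
$|x|>1$. By \eqref{con1} and \eqref{vlow}, $Z_j=\sum_l\bar v_l\xi_l$ for an
$\mathcal F$-measurable unit vector $\bar v$ with
$\|\bar v\|_3^3\le C/\sqrt n$. Hence, for $1\le i\le\tau$,
\[
\E\{\cosh(iZ_j)\mid\mathcal F\}\le\exp(i^2/2+Ci^3/\sqrt n)
\le\exp(i^2/2+Ci\ell/\sqrt n).
\]
The variable $W_j$ is a normalized sum of the i.i.d.\ variables $s_lr_{lj}$,
which are centered and sub-exponential with variance one. Their log moment
generating function obeys the same cubic bound in a fixed neighborhood of zero.
That neighborhood contains $\pm\tau/\sqrt n$ when $c_*$ is small, so the last
display also holds for $\E\cosh(iW_j)$. For large $A_2$ we have
$C\ell/\sqrt n\le\eps_\gamma/2\le\eps_\alpha/2$. Since
$\sum_i1/\{i(i+1)\}\le1$, part (c) follows.

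Part (d) is the Berry--Esseen theorem for independent summands, since in both
cases the sum of the third absolute moments is at most $C/\sqrt n$.
\end{proof}

\end{document}
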